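\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks, citecolor=blue, linkcolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ate}{\tau_{\mathrm{ATE}}}
\newcommand{\thsplit}{\hat\theta_{\mathrm{split}}}
\newcommand{\SE}{\widehat{SE}}

\title{A Short Proof of the Validity of the Variance-Based Test\\ for Heterogeneous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yu2026} tests for heterogeneous treatment effects by estimating the variance of the Conditional Average Treatment Effect (CATE) as a difference of two squared losses, which share their nuisance estimators but are averaged over disjoint halves of each fold. The main theorem of that paper states that the studentized estimator is asymptotically standard normal, whether or not the variance is zero. We give a short and self-contained proof. Centering the losses at the true CATE yields the bias from a one-line identity. A single mean square, which vanishes by dominated convergence, then controls both the sampling error and the standard error. What is left is a comparison of independent sample means. The proof uses only textbook probability and needs no additional assumption. It also allows unequal folds and a slower rate for the estimator of the average effect.
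\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment may help some groups more than others, and the Average Treatment Effect (ATE) does not reveal whether it does. The variance $\theta_0$ of the Conditional Average Treatment Effect (CATE) reduces this question to one number, which is zero exactly when the CATE is constant. This number equals the drop in mean squared error when a doubly robust pseudo-outcome is predicted by the CATE instead of the ATE.

Testing $\theta_0=0$ meets two obstacles. If the two mean squared errors are estimated on the same observations, their leading sampling errors cancel under the null, and the limit degenerates. If they are estimated with separately trained nuisance functions, their first-order biases need not cancel. \citet{yu2026} avoids both by training one set of nuisance functions per fold and evaluating the two losses on different halves of that fold. Theorem~1 of that paper shows that the resulting test has the nominal asymptotic size and is consistent.

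This paper gives a simpler proof of that theorem, built on two observations. First, the difference of the two fitted losses is affine in the fitted pseudo-outcome. Its mean can therefore be computed directly, with no expansion around the true pseudo-outcome. Second, for an i.i.d.\ sample, the squared normalized error of the sample mean and the sample variance have the same expectation. Applied to the gap between a fitted loss and its true counterpart, this fact handles the numerator and the denominator of the test statistic together.

Two strands of earlier work are closely related. The first concerns the parameter. \citet{levy2021} and \citet{hines2022} develop efficient estimators of the CATE variance and control their second-order remainders. The latter write the estimator as a difference of squared pseudo-outcome losses and obtain a normal limit when $\theta_0>0$. Sample splitting as a remedy for a degenerate null appears in \citet{williamson2023}. The algorithm and the theorem studied here are due to \citet{yu2026}, whose proof is the only one we know. Under the null, our bias identity reduces to Proposition~B1(i) of that paper, where it is used to study a different statistic.

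The second strand concerns cross-fitting. Comparing an estimator with its oracle version, conditionally on the training data, is the standard strategy \citep{chernozhukov2018,bayle2020,kennedy2022}, and we follow it, as does \citet{yu2026}. Our bound for the sample mean is the conditional variance calculation in \citet[Lemma~1]{kennedy2022}. The triangle inequality for sample standard deviations is also a known device, used for example by \citet{chernozhukovshi2026}. We claim no novelty for these tools. Our contribution is to reduce the whole theorem to them in a few lines. For cross-fitted statistics whose standardized scores have no fixed limit, a harder problem that does not arise here, see \citet{fava2026}.

Section~\ref{sec:framework} sets out the model. Section~\ref{sec:test} states the algorithm and the theorem and compares the two proofs. Section~\ref{sec:conclude} concludes, and the Appendix contains the proof.

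\section{Framework and Identification}\label{sec:framework}

\subsection{Setup}

The data are i.i.d.\ copies $O_1,\dots,O_n$ of $O=(Y,D,X)\sim P_0$. Here $X$ is a vector of covariates, $D\in\{0,1\}$ is the treatment, and $Y=DY(1)+(1-D)Y(0)$ for potential outcomes $Y(1)$ and $Y(0)$. Write
\begin{align*}
\tau_0(x)&=\E[Y(1)-Y(0)\mid X=x], & \ate&=\E[\tau_0(X)],\\
\mu_0(d,x)&=\E[Y\mid D=d,X=x], & e_0(x)&=\Pr(D=1\mid X=x).
\end{align*}
For a possibly random function $f$, let $P_0f=\int f\,dP_0$, with $f$ held fixed, and let $\|f\|=(P_0f^2)^{1/2}$. The conditions on $P_0$ are those of \citet{yu2026}.

\begin{assumption}[Unconfoundedness]\label{ass:unconf}
$D\perp (Y(1),Y(0))\mid X$.
\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
For some $\xi>0$, $e_0(X)\in[\xi,1-\xi]$ almost surely.
\end{assumption}

\begin{assumption}\label{ass:moments}
(i) $\E[Y^4]<\infty$. (ii) $\Var\big((\psi_0(O)-\ate)^2\big)>0$, with $\psi_0$ as defined in Section~\ref{sec:pseudo}.
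\end{assumption}

By the first two assumptions, $\tau_0(X)=\mu_0(1,X)-\mu_0(0,X)$.

\subsection{The Target Parameter and Hypotheses}

The parameter and the testing problem are
\[
\theta_0=\Var(\tau_0(X)),\qquad H_0:\theta_0=0\quad\text{against}\quad H_1:\theta_0>0.
\]

\subsection{Identification via Pseudo-Outcomes}\label{sec:pseudo}

Given candidate functions $e$ and $\mu$ with $0<e<1$, the pseudo-outcome of \citet{robins1994} is
\begin{equation}\label{eq:pseudo}
\psi_{e,\mu}(O)=\mu(1,X)-\mu(0,X)+\frac{D(Y-\mu(1,X))}{e(X)}-\frac{(1-D)(Y-\mu(0,X))}{1-e(X)}.
\end{equation}
Put $u_d=\mu(d,X)-\mu_0(d,X)$ and suppress the argument $X$. Given $X$, the two numerators in \eqref{eq:pseudo} have means $-e_0u_1$ and $-(1-e_0)u_0$. This gives the familiar product formula
\begin{equation}\label{eq:dr}
\E[\psi_{e,\mu}(O)\mid X]-\tau_0=(e-e_0)\Big(\frac{u_1}{e}+\frac{u_0}{1-e}\Big).
\end{equation}
In particular, $\psi_0=\psi_{e_0,\mu_0}$ has conditional mean $\tau_0(X)$. The law of total variance then yields
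\begin{equation}\label{eq:ident}
\theta_0=P_0\ell_\tot-P_0\ell_\res,\qquad\text{where}\quad \ell_\tot=(\psi_0-\ate)^2,\quad \ell_\res=(\psi_0-\tau_0)^2.
\end{equation}

\section{Test for Heterogeneous Treatment Effects}\label{sec:test}

\subsection{The Intra-Fold Sample-Split Algorithm}

The test estimates the two terms of \eqref{eq:ident} as follows.

\begin{algo}[\citealp{yu2026}]\label{alg}
Fix a number of folds $K\ge2$ and a level $\alpha\in(0,1)$.
\begin{enumerate}
\item Independently of the data, divide $\{1,\dots,n\}$ at random into folds $\mathcal I_1,\dots,\mathcal I_K$. Divide each $\mathcal I_k$ into disjoint halves $\mathcal I_{k,\tot}$ and $\mathcal I_{k,\res}$ of size $m_k$.
\item From the observations outside $\mathcal I_k$, compute estimators $\hat e_k,\hat\mu_k,\hat\tau_k,\hat c_k$ of $e_0,\mu_0,\tau_0,\ate$. Set
\[
\hat\psi_k=\psi_{\hat e_k,\hat\mu_k},\qquad \hat\ell_{\tot,k}=(\hat\psi_k-\hat c_k)^2,\qquad \hat\ell_{\res,k}=(\hat\psi_k-\hat\tau_k)^2 .
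\]
For $s\in\{\tot,\res\}$, let $\hat V_{s,k}$ and $\hat\sigma^2_{s,k}$ be the sample mean and the sample variance (with divisor $m_k-1$) of the values $\hat\ell_{s,k}(O_i)$, $i\in\mathcal I_{k,s}$.
\item Compute
\[
\thsplit=\frac1K\sum_{k=1}^K(\hat V_{\tot,k}-\hat V_{\res,k}),\qquad
\SE^2=\frac1{K^2}\sum_{k=1}^K\frac{\hat\sigma^2_{\tot,k}+\hat\sigma^2_{\res,k}}{m_k}.
\]
Reject $H_0$ when $Z_\theta=\thsplit/\SE$ exceeds the standard normal quantile $z_{1-\alpha}$.
\end{enumerate}
\end{algo}

The original proof takes $m_k=n/(2K)$. We allow any prescribed sizes with $\min_km_k\to\infty$, and a fold of odd size may leave one observation unevaluated. Remark~\ref{rem:random} covers random sizes. Ratios may be defined arbitrarily on the event $\SE=0$, whose probability will be seen to vanish.

\begin{assumption}\label{ass:nuisance}
For every $k$ and for $d\in\{0,1\}$, the following hold.

(i) Each of $\|\hat e_k-e_0\|$, $\|\hat\mu_k(d,\cdot)-\mu_0(d,\cdot)\|$, $\|\hat\tau_k-\tau_0\|$ and $|\hat c_k-\ate|$ is $o_P(n^{-1/4})$.

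(ii) For some constant $C$, $|\mu_0(d,X)|\le C$ and $|\tau_0(X)|\le C$ almost surely. With probability tending to one, the bounds $\hat e_k(x)\in[\xi,1-\xi]$, $|\hat\mu_k(d,x)|\le C$ and $|\hat\tau_k(x)|\le C$ hold for $P_0$-almost every $x$.
\end{assumption}

This is Assumption~4 of \citet{yu2026}, except that the original requires the faster rate $|\hat c_k-\ate|=O_P(n^{-1/2})$. Using the same $\xi$ as in Assumption~\ref{ass:overlap} loses nothing, since we may take the smaller of the two constants. By overlap, the rate for $\hat\mu_k$ is the same whether it is measured arm by arm or under the law of $(D,X)$.

\begin{theorem}[{\citealp[Theorem~1]{yu2026}}]\label{thm:main}
Let Assumptions~\ref{ass:unconf}--\ref{ass:nuisance} hold and let $K\ge2$ be fixed. Whatever the value of $\theta_0\ge0$, the output of Algorithm~\ref{alg} satisfies
\[
\frac{\thsplit-\theta_0}{\SE}\xrightarrow{d}\mathcal N(0,1)\qquad\text{as } n\to\infty.
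\]
Moreover, $\Pr(Z_\theta>z_{1-\alpha})$ tends to $\alpha$ under $H_0$ and to $1$ under every fixed alternative.
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\subsection{Comparison with the Original Proof}

Both proofs compare the statistic with the one computed from the true losses, and both end with the classical central limit theorem. They differ at the three points where the estimated nuisance functions enter.

\paragraph{The bias.} Lemma~A1 of \citet{yu2026} perturbs the pseudo-outcome, the CATE and the ATE around their true values. The expansion has six terms, of which two vanish and four are bounded separately, using two different estimates of the product in \eqref{eq:dr}. We center at $\tau_0$ instead. The true pseudo-outcome never appears, and each of the three resulting terms is bounded pointwise by a multiple of one squared error.

\paragraph{The sampling error.} Lemma~A2 of \citet{yu2026} appeals to stochastic equicontinuity results of \citet{chernozhukov2018}. Results of this kind take mean-square convergence of the fitted score as a hypothesis; see also condition (B2$'$) of \citet{williamson2023}. Here the score is a squared pseudo-outcome, so the hypothesis involves fourth moments of estimation errors, while Assumption~\ref{ass:nuisance} gives rates only for second moments. We obtain it from continuity and domination, which require neither a rate nor an expansion of the loss. The formula for the variance of a sample mean does the rest.

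\paragraph{The standard error.} The original proof treats consistency of the sample variances as a further step, and states it without a derivation. Here it follows from the same bound as the sampling error.

\section{Conclusion}\label{sec:conclude}

The validity of the intra-fold test rests on two facts. The mean of the difference between the fitted losses has an error that is quadratic in the nuisance errors, and each fitted loss converges in mean square. The $n^{-1/4}$ rates and the sharing of $\hat\psi_k$ between the two halves matter only for the first fact, while the second needs only consistency, boundedness and $\E[Y^4]<\infty$. Given both, the test is asymptotically an ordinary comparison of independent sample means.

\begin{thebibliography}{99}

\bibitem[Bayle et~al.(2020)]{bayle2020}
Bayle, P., A.~Bayle, L.~Janson, and L.~Mackey (2020): ``Cross-validation Confidence Intervals for Test Error,'' \emph{Advances in Neural Information Processing Systems}, 33, 16339--16350.

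\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
Chernozhukov, V., D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{The Econometrics Journal}, 21, C1--C68.

\bibitem[Chernozhukov and Shi(2026)]{chernozhukovshi2026}
Chernozhukov, V. and C.~Shi (2026): ``Pragmatic Deeply Debiased ML,'' arXiv:2611.33069.

\bibitem[Fava(2026)]{fava2026}
Fava, B. (2026): ``Cross-Fitting Under Nonregularity: Normality and Inference via Locality,'' arXiv:2610.02944.

\bibitem[Hines et~al.(2022)]{hines2022}
Hines, O., K.~Diaz-Ordaz, and S.~Vansteelandt (2022): ``Variable Importance Measures for Heterogeneous Treatment Effects,'' arXiv:2204.06030.

\bibitem[Kennedy(2022)]{kennedy2022}
Kennedy, E.~H. (2022): ``Semiparametric Doubly Robust Targeted Double Machine Learning: A Review,'' arXiv:2203.06469.

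\bibitem[Levy et~al.(2021)]{levy2021}
Levy, J., M.~van~der Laan, A.~Hubbard, and R.~Pirracchio (2021): ``A Fundamental Measure of Treatment Effect Heterogeneity,'' \emph{Journal of Causal Inference}, 9, 83--108.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J.~M., A.~Rotnitzky, and L.~P. Zhao (1994): ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Williamson et~al.(2023)]{williamson2023}
Williamson, B.~D., P.~B. Gilbert, N.~R. Simon, and M.~Carone (2023): ``A General Framework for Inference on Algorithm-Agnostic Variable Importance,'' \emph{Journal of the American Statistical Association}, 118, 1645--1658; arXiv:2004.03683.

\bibitem[Yu(2026)]{yu2026}
Yu, F. (2026): ``A Variance-Based Test for Heterogeneous Treatment Effects,'' arXiv:2607.17451.

\end{thebibliography}

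\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theremark}{A\arabic{remark}}

\section{Appendix: Proof of Theorem~\ref{thm:main}}\label{sec:proofs}

The two lemmas concern a single fold, so we drop the index $k$ in them. Let $\mathcal H$ be the $\sigma$-field generated by the partition, the observations outside the fold, and any independent randomization used in training. Given $\mathcal H$, the estimators are fixed and the observations in the fold are i.i.d.\ with law $P_0$. Let $O=(Y,D,X)$ be one further draw from $P_0$, independent of everything else.

Whenever a bound in Assumption~\ref{ass:nuisance}(ii) fails or $|\hat c-\ate|>1$, replace all the estimators for this fold by their targets. The new estimators are $\mathcal H$-measurable and still satisfy Assumption~\ref{ass:nuisance}, and the output of the algorithm changes only on an event of vanishing probability. We may therefore assume that those bounds always hold and that $|\hat c-\ate|\le1$, so that $|\hat c|\le C+1$. The largest estimation error,
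\[
\delta(x)=\max\Big\{|\hat e(x)-e_0(x)|,\ \max_{d}|\hat\mu(d,x)-\mu_0(d,x)|,\ |\hat\tau(x)-\tau_0(x)|,\ |\hat c-\ate|\Big\},
\]
is then bounded by a constant, and $P_0\delta^2=o_P(n^{-1/2})$ by Assumption~\ref{ass:nuisance}(i). Also, by \eqref{eq:pseudo} and Assumption~\ref{ass:moments}(i), for $s\in\{\tot,\res\}$,
\begin{equation}\label{eq:dom}
\hat\ell_s(O),\ \ell_s(O)\in[0,G],\qquad\text{where } G=\big(3C+1+(|Y|+C)/\xi\big)^2 \text{ and } \E[G^2]<\infty.
\end{equation}

\begin{lemma}\label{lem:bias}
The bias $B=P_0\hat\ell_\tot-P_0\hat\ell_\res-\theta_0$ is $o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Start from the algebraic identity
\[
(\hat\psi-\hat c)^2-(\hat\psi-\hat\tau)^2=(\tau_0-\hat c)^2-(\tau_0-\hat\tau)^2+2(\hat\psi-\tau_0)(\hat\tau-\hat c).
\]
Apply $P_0$, use $P_0(\tau_0-\hat c)^2=\theta_0+(\hat c-\ate)^2$, and condition on $X$ in the last term. With $r(X)=\E[\hat\psi(O)\mid X,\mathcal H]-\tau_0(X)$, this gives
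\begin{equation}\label{eq:bias}
B=P_0\big[(\hat c-\ate)^2-(\hat\tau-\tau_0)^2+2r\,(\hat\tau-\hat c)\big].
\end{equation}
By \eqref{eq:dr}, $|r|\le2\delta^2/\xi$, and $|\hat\tau-\hat c|\le2C+1$. Hence $|B|\le\big(1+4(2C+1)/\xi\big)P_0\delta^2$.
\end{proof}

Let $\tilde V_s$ and $\tilde\sigma_s^2$ be the oracle versions of $\hat V_s$ and $\hat\sigma_s^2$, computed on the same half of the fold with $\ell_s$ in place of $\hat\ell_s$.

\begin{lemma}\label{lem:oracle}
For $s\in\{\tot,\res\}$, both
\[
\sqrt m\,\big[(\hat V_s-P_0\hat\ell_s)-(\tilde V_s-P_0\ell_s)\big]\qquad\text{and}\qquad \hat\sigma_s-\tilde\sigma_s
\]
converge to zero in mean square.
\end{lemma}

\begin{proof}
Put $\Delta=\hat\ell_s-\ell_s$, and let $\bar\Delta$ and $S$ be its sample mean and sample standard deviation on the half $\mathcal I_s$. The first quantity equals $\sqrt m(\bar\Delta-P_0\Delta)$. The second is at most $S$ in absolute value by the triangle inequality, since a sample standard deviation is a fixed multiple of the Euclidean norm of the centered sample. Given $\mathcal H$, the values $\Delta(O_i)$ are i.i.d., so
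\[
\E\big[m(\bar\Delta-P_0\Delta)^2\mid\mathcal H\big]=\E[S^2\mid\mathcal H]=\Var(\Delta(O)\mid\mathcal H)\le P_0\Delta^2 .
\]
Both mean squares are therefore at most $\E[\Delta(O)^2]$.

Now $\E[\delta(X)^2]=\E[P_0\delta^2]\to0$, because $P_0\delta^2$ is bounded and $o_P(1)$. So the fitted values $\hat e(X),\hat\mu(1,X),\hat\mu(0,X),\hat\tau(X),\hat c$ converge in probability to the true values. The loss is a continuous function of these values and of $(Y,D)$, as the propensity stays in $[\xi,1-\xi]$. Thus $\Delta(O)\xrightarrow{p}0$. Since $\Delta(O)^2\le G^2$ by \eqref{eq:dom}, dominated convergence gives $\E[\Delta(O)^2]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma^2=\Var(\ell_\tot(O))+\Var(\ell_\res(O))$, which is finite by \eqref{eq:dom} and positive by Assumption~\ref{ass:moments}(ii). By Lemma~\ref{lem:oracle} and \eqref{eq:ident},
\begin{equation}\label{eq:fold}
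T_k:=\sqrt{m_k}\,(\hat V_{\tot,k}-\hat V_{\res,k}-\theta_0)=\sqrt{m_k}\,(\tilde V_{\tot,k}-\tilde V_{\res,k}-\theta_0)+\sqrt{m_k}\,B_k+o_P(1),
\end{equation}
and $\sqrt{m_k}\,B_k=o_P(1)$ by Lemma~\ref{lem:bias}, since $m_k\le n$. The oracle statistics are sample means and variances of fixed functions on $2K$ independent samples. The central limit theorem, the law of large numbers and Lemma~\ref{lem:oracle} therefore give
\[
(T_1,\dots,T_K)\xrightarrow{d}\mathcal N(0,\sigma^2I_K),\qquad \hat\sigma^2_{\tot,k}+\hat\sigma^2_{\res,k}\xrightarrow{p}\sigma^2\quad\text{for each }k.
\]
Let $w$ be the unit vector in the direction of $(m_1^{-1/2},\dots,m_K^{-1/2})$. Then
\begin{equation}\label{eq:ratio}
\frac{\thsplit-\theta_0}{\SE}=\frac{\sum_kw_kT_k}{\big(\sum_kw_k^2\,(\hat\sigma^2_{\tot,k}+\hat\sigma^2_{\res,k})\big)^{1/2}} .
\end{equation}
On the right, the denominator tends to $\sigma$ in probability. The numerator tends in distribution to $\mathcal N(0,\sigma^2)$, because every subsequence has a further subsequence along which $w$ converges to a unit vector. Slutsky's theorem gives the standard normal limit.

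Under $H_0$ the ratio \eqref{eq:ratio} is $Z_\theta$, so the rejection probability tends to $\alpha$. Under $H_1$ we have $\SE\xrightarrow{p}0$, so $Z_\theta=O_P(1)+\theta_0/\SE\xrightarrow{p}+\infty$ and the rejection probability tends to one.
\end{proof}

\begin{remark}[Random fold sizes]\label{rem:random}
The theorem also holds if the sizes $m_k\ge2$ are random, independent of the data, and satisfy $\min_km_k\xrightarrow{p}\infty$. Both lemmas are unchanged, because $m_k$ is $\mathcal H$-measurable. Given the partition, the joint law of $w$ and the oracle statistics depends only on the sizes. The oracle versions of the numerator and denominator in \eqref{eq:ratio} have the stated limits along every deterministic sequence of sizes with $\min_km_k\to\infty$. By bounded convergence of the conditional probabilities, they have the same limits unconditionally.
\end{remark}

\begin{remark}[The rate for the ATE]\label{rem:rate}
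The condition $|\hat c_k-\ate|=o_P(n^{-1/4})$ cannot be relaxed to $O_P(n^{-1/4})$. Take $m_k=n/(2K)$, let $\hat e_k,\hat\mu_k,\hat\tau_k$ equal their targets, and let $\hat c_k=\ate+an^{-1/4}$ with $a\ne0$. Then $B_k=a^2n^{-1/2}$ by \eqref{eq:bias}. Lemma~\ref{lem:oracle} used no rate, so \eqref{eq:fold} still holds, now with $\sqrt{m_k}\,B_k=a^2/\sqrt{2K}$. The ratio \eqref{eq:ratio} then tends to $\mathcal N\big(a^2/(\sigma\sqrt2),1\big)$, and the test over-rejects under $H_0$.
\end{remark}

\end{document}
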